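# Sharp Points, Polyhedral Points and Bounded Linear Regularity for Split Feasibility Problems in Normed Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bounded linear regularity of the split feasibility problem $x\in C$, $Tx\in Q$, where $C$ and $Q$ are closed convex subsets of normed linear spaces and $T$ is a bounded linear operator. Wang, Gao, Li and Yang obtained this property under each of six conditions involving polyhedra and relative interiors. We prove one criterion that contains all six. It gives the property whenever some solution $\bar x$ is a *sharp point* of $C$ and $T\bar x$ is a *polyhedral point* of $Q$. These two notions, introduced here, allow both sets to be nonpolyhedral and $C$ to have empty relative interior. Neither class of points can be enlarged if the conclusion is to hold for all operators and all members of the other class. In Hilbert spaces we determine all pairs $(C,Q)$ for which every consistent problem $x\in C$, $Tx+b\in Q$ is boundedly linearly regular.

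**Keywords:** Split feasibility problem, Linear regularity, Weak sharp minima, Polyhedrality, Normed linear spaces

## 1 Introduction

Given real normed linear spaces $X$ and $Y$, a bounded linear operator $T:X\to Y$, and nonempty closed convex sets $C\subseteq X$ and $Q\subseteq Y$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C\quad\text{and}\quad Tx\in Q. \tag{1}$$

We denote this problem by $(C,Q,T)$ and consider only consistent problems, those with $S:=C\cap T^{-1}Q\ne\emptyset$. The problem is *boundedly linearly regular* (BLR) if for each $r>0$ there is $\gamma_r>0$ such that

$$\mathrm d(x,S)\le\gamma_r\,\mathrm d(Tx,Q)\quad\text{for each }x\in C\text{ with }\|x\|\le r. \tag{2}$$

The SFP goes back to Censor and Elfving [11], and its standard solution method is Byrne's CQ algorithm [9]. Wang, Hu, Li and Yao [22] introduced (2) and used it to prove linear convergence of CQ algorithms in Hilbert spaces. Their sufficient conditions for (2) were extended to normed linear spaces by Wang, Gao, Li and Yang.

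**Theorem A** ([21, Theorem 4.3]). *Put $V:=\overline{\operatorname{span}}\,C$. Each of the following implies that SFP (1) is BLR:*

(a) *$Q$ is a polyhedron and $C$ is a generalized polyhedron;*

(b) *$Q\subseteq\overline{TV}$, and $TC$ meets the interior of $Q$ relative to $\overline{TV}$;*

(c) *$TC$ meets $\operatorname{int}Q$;*

(d) *$Q$ is a polyhedron that meets $T(\operatorname{ri}C)$;*

(e) *$C$ is a polyhedron, $Q$ is finite codimensional, and $TC$ meets $\operatorname{ri}Q$;*

(f) *$Q$ is finite codimensional, and $T(\operatorname{ri}C)$ meets $\operatorname{ri}Q$.*

Related interiority and polyhedrality conditions for intersections of convex sets appear in [1, 2]. In Hilbert spaces, Cegielski, Reich and Zalas [10] derived (2) when the range $R(T)$ is closed and the pairs $\{C,T^{-1}Q\}$ and $\{R(T),Q\}$ are boundedly linearly regular. The regularity of an individual system can be characterized by uniform conditions on normal cones along its solution set [8, 18]. In the converse direction, Wang, Lourenço and Pong [23, Section 6.1] showed that a closed convex cone in a Euclidean space is polyhedral if it has a Lipschitzian error bound with each supporting hyperplane.

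Our purpose is to find how far the hypotheses of Theorem A can be weakened. We call a point of a convex set *sharp* if every continuous linear functional maximized there has boundedly weak sharp maxima. We call it *polyhedral* if the tangent cone there is polyhedral and, within each ball about the point, the set is the intersection of that cone with a convex neighborhood of the point. Definitions 3.1 and 3.2 give the details. The main results are as follows.

- SFP (1) is BLR if some solution $\bar x$ is a sharp point of $C$ and $T\bar x$ is a polyhedral point of $Q$ (Theorem 4.3(i)). This comes from a criterion involving a single functional (Theorem 4.2), which contains all of (a)–(f). It covers, for every $T$, consistent problems in $\ell_2$ with an $\ell_1$ constraint on $x$ and a positive $\ell_\infty$ tolerance on the residual. All six conditions can fail for such problems.
- Both classes are the largest possible. If $\bar x$ is not sharp, then (2) fails for a problem solved by $\bar x$ in which $Q$ is a point of $\mathbb R$. If $\bar y\in Q$ is not polyhedral, then (2) fails for a problem in which $C$ is a hyperplane and $\bar y\in TC$ (Theorem 4.3(ii), (iii)).
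- In Hilbert spaces, the pairs $(C,Q)$ for which every consistent problem $x\in C$, $Tx+b\in Q$ is BLR are completely classified (Theorem 4.4). Apart from trivial pairs, there are three families.

The second and third results concern regularity for all operators. They do not say that our conditions are necessary for one fixed operator.

Sec. 2 collects notation and auxiliary facts. Sec. 3 introduces the two kinds of points and relates them. The main theorems are proved in Sec. 4, and Sec. 5 concludes.

## 2 Notations and Preliminaries

The letters $X,Y,Z$ denote real normed linear spaces, $\mathbf B$ is the closed unit ball, and $\mathcal L(X,Y)$ is the space of bounded linear operators. For $A\subseteq Z$ put

$$\operatorname{cone}A:=\{ta:t\ge0,\ a\in A\},\qquad A^\ominus:=\{f\in Z^*:f\le0\text{ on }A\}.$$

For a closed convex cone $K$, put $\operatorname{lin}K:=K\cap(-K)$.

Let $D\subseteq Z$ be nonempty, closed and convex, and put $\operatorname{par}D:=\operatorname{span}(D-D)$. At $z\in D$, the *radial cone* is $\operatorname{cone}(D-z)$, the *tangent cone* $\mathcal T_D(z)$ is its closure, and the *normal cone* is $N_D(z):=(D-z)^\ominus$. The relative interior $\operatorname{ri}D$ is taken in the closed affine hull of $D$. If it is nonempty, then $\operatorname{aff}D$ is closed. The quasi-relative interior $\operatorname{qri}D$ consists of the points $z\in D$ for which $\mathcal T_D(z)$ is a subspace [5]. The set $D$ is *finite codimensional* if $\overline{\operatorname{span}}\,D$ has finite codimension.

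A *polyhedron* is a finite intersection of closed half-spaces, and a *generalized polyhedron* is the intersection of a polyhedron with a closed affine subspace. A *generalized polyhedral cone* has the form

$$K=\{z\in L:f_i(z)\le0,\ i=1,\dots,m\}, \tag{3}$$

where $L$ is a closed subspace and $f_i\in Z^*$. It is a *polyhedral cone* if one can take $L=Z$. In both cases $\operatorname{lin}K$ has finite codimension in $L$, and $K/\operatorname{lin}K$ is pointed and finitely generated. We say that $D$ is *locally (generalized) polyhedral at $z$* if $\mathcal T_D(z)$ is a (generalized) polyhedral cone and $D$ coincides with $z+\mathcal T_D(z)$ near $z$.

Replacing $(C,Q)$ by $(C-\bar x,Q-T\bar x)$, we can move any solution $\bar x$ of (1) to the origin. We do so without further comment.

The first lemma is Hoffman's bound [14], applied in the quotient of $Z$ by $\bigcap_i\ker f_i$.

**Lemma 2.1.** *For $f_1,\dots,f_m\in Z^*$ there is $\kappa>0$ such that*
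$$\mathrm d\big(z,\{u:f_i(u)\le0\text{ for all }i\}\big)\le\kappa\max\{0,f_1(z),\dots,f_m(z)\}\quad\text{for each }z\in Z.$$

In the next lemma, (i) is due to Bishop and Phelps [3] and (ii) to Lindenstrauss [16]. It is used only in Proposition 3.4.

**Lemma 2.2.** *Let $Z$ be a Banach space.*

(i) *The points $z\in D$ with $N_D(z)\ne\{0\}$ are dense in the boundary of $D$.*

(ii) *If the unit ball of $Z^*$ meets every finite-dimensional subspace in a polytope, then $\dim Z<\infty$.*

**Lemma 2.3.** *Suppose that SFP (1) is BLR. Let $\bar x\in S$, $H:=\mathcal T_C(\bar x)$ and $K:=\mathcal T_Q(T\bar x)$. Then $\mathcal T_S(\bar x)=H\cap T^{-1}K$, and there is $\gamma>0$ such that*
$$\mathrm d(h,H\cap T^{-1}K)\le\gamma\,\mathrm d(Th,K)\quad\text{for each }h\in H.$$

*Proof.* Let $\bar x=0$. For a convex set $D\ni0$ we have $\mathrm d(th,D)/t\to\mathrm d(h,\mathcal T_D(0))$ as $t\downarrow0$. Applying (2) to $th$ gives $\mathrm d(h,\mathcal T_S(0))\le\gamma_1\mathrm d(Th,K)$ for $h\in\operatorname{cone}C$, and hence for $h\in H$. In particular $H\cap T^{-1}K\subseteq\mathcal T_S(0)$. The reverse inclusion is clear. □

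**Lemma 2.4.** *Let $0\in D$, let $K:=\mathcal T_D(0)$ be a polyhedral cone, and put $M:=\operatorname{lin}K$. If $K=M+\operatorname{cone}D$ and $D\cap M$ is a neighborhood of $0$ in $M$, then $D$ is locally polyhedral at $0$. Both conditions hold if $Z$ is complete and $K=\operatorname{cone}D$.*

*Proof.* Choose $k_1,\dots,k_n\in D$ whose classes generate $K/M$. By Carathéodory's theorem, each $k\in K$ equals $u+\sum s_jk_j$, where $u\in M$, $s_j\ge0$, and the $k_j$ with $s_j>0$ are linearly independent modulo $M$. Thus $\|u\|+\sum s_j\le c\|k\|$ for a constant $c$. For small $k$, both $2u$ and $2\sum s_jk_j$ belong to $D$, so $k\in D$.

For the last assertion, $D\cap M$ is closed, convex and absorbing in the Banach space $M$, and Baire's theorem applies. □

The following fact goes back to Klee [15]. We include a short proof.

**Lemma 2.5.** *If all radial cones of $D$ are closed, then for each finite-dimensional affine subspace $E$ the set $D\cap E$ is locally polyhedral in $E$ at each of its points.*

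*Proof.* The hypothesis passes to intersections with closed affine subspaces. So we may assume that $Z=E$ and use induction on $\dim Z$.

Let $0\in D$ and $K:=\operatorname{cone}D$. If $k\in K$, $t>0$ and $2tk\in D$, then
$$\operatorname{cone}(K-k)=K+\mathbb Rk=\operatorname{cone}(D-tk).$$
Hence $K$ also satisfies the hypothesis. Write $K=\operatorname{lin}K+K_0$, where $K_0$ is the intersection of $K$ with a complement of $\operatorname{lin}K$. If $K_0\ne\{0\}$, some hyperplane section of $K_0$ is a compact base. By induction this base is locally polyhedral, so it has finitely many extreme points. Thus $K$ is polyhedral, and Lemma 2.4 finishes the proof. □

## 3 Regularity Conditions

We begin with the notion of boundedly weak sharp minima of Burke and Deng [7], specialized to linear objectives and written for maxima.

**Definition 3.1.** *A functional $f\in Z^*$ is* sharp on $D$ *if its set $F$ of maximizers over $D$ is nonempty and, for each $r>0$, there is $\gamma_r>0$ such that*
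$$\mathrm d(z,F)\le\gamma_r\big(\max\nolimits_Df-f(z)\big)\quad\text{for each }z\in D\cap r\mathbf B.$$
*A point $\bar z\in D$ is a* sharp point *of $D$ if every $f\in N_D(\bar z)$ is sharp on $D$.*

**Definition 3.2.** *A point $\bar z\in D$ is a* (generalized) polyhedral point *of $D$ if $\mathcal T_D(\bar z)$ is a (generalized) polyhedral cone and, for each $r>0$, there is a convex neighborhood $U_r$ of $0$ such that*
$$(D-\bar z)\cap r\mathbf B=\mathcal T_D(\bar z)\cap U_r. \tag{4}$$

For unit balls and convex bodies, several related notions of polyhedrality are studied in [12, 13].

**Remark 3.1.** Let $0\in D$ and $f\in N_D(0)$.

(i) The functional $f$ is sharp exactly when $(D,\{0\},f)$ is BLR. By Lemma 2.1, applied in $L$, this is always so when $D$ is a cone of the form (3).

(ii) Let $J:\ker f\to Z$ be the embedding. If $(\ker f,D,J)$ is BLR, then $f$ is sharp. Indeed, we may assume that $f(e)=1$ for some $e$. For $z\in D$, apply (2) to $z-f(z)e$, which lies in $\ker f$ at distance $\|e\||f(z)|$ from $z$.

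**Lemma 3.1.** *Let $0\in D$, let $f\in N_D(0)$ be sharp on $D$, and put $F:=D\cap\ker f$.*

(i) *For each $r>0$ there is $\gamma>0$ such that every $z\in D\cap r\mathbf B$ admits $z'\in F\cap r\mathbf B$ with $\|z-z'\|\le\gamma|f(z)|$.*

(ii) *If $g\in N_F(0)$, then $g+sf\in N_D(0)$ for all large $s$.*

(iii) *For each $z\in F$, we have $\mathcal T_F(z)=\mathcal T_D(z)\cap\ker f$, and there is $\gamma>0$ with $\mathrm d(k,\mathcal T_F(z))\le\gamma|f(k)|$ for all $k\in\mathcal T_D(z)$.*

*Proof.* (i) Choose $u\in F$ with $\|z-u\|\le2\gamma_r|f(z)|$. If $\|u\|>r$, replace $u$ by $ru/\|u\|\in F$. This moves it by at most $\|z-u\|$.

(ii) For $z\in D\cap\mathbf B$, assertion (i) gives $g(z)\le\gamma\|g\||f(z)|$. Thus $g+sf\le0$ on $D\cap\mathbf B$, and hence on $D$, when $s\ge\gamma\|g\|$.

(iii) Apply Lemma 2.3 to $(D,\{0\},f)$. □

In Euclidean spaces the next lemma is essentially the result of [23] quoted in the introduction, and the proof uses the same idea.

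**Lemma 3.2.** *Let $0$ be a sharp point of a closed convex cone $K$. Then $K^\ominus$ meets every finite-dimensional subspace of $Z^*$ in a finitely generated cone. In particular, $K$ is polyhedral if $\operatorname{lin}K$ has finite codimension.*

*Proof.* For $f\in K^\ominus$, Lemma 3.1(ii) gives $\operatorname{cone}(K^\ominus-f)=(K\cap\ker f)^\ominus$, which is closed. Lemma 2.5 yields the first assertion. The second follows from $K^\ominus\subseteq(\operatorname{lin}K)^\perp$ and the bipolar theorem. □

At a generalized polyhedral point, a set can be replaced by its tangent cone.

**Proposition 3.1.** *Let $0\in S$. Then $(C,Q,T)$ is BLR in each of the following cases:*

(i) *$0$ is a generalized polyhedral point of $Q$, and $(C,\mathcal T_Q(0),T)$ is BLR;*

(ii) *$0$ is a generalized polyhedral point of $C$, and $(\mathcal T_C(0),Q,T)$ is BLR.*

*Proof.* Suppose that $D\cap\rho\mathbf B=K\cap U$, where $K$ is a cone and $U\supseteq\varepsilon\mathbf B$ is convex. Then
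$$\frac{k}{1+\|k-z\|/\varepsilon}\in D\quad\text{for all }k\in K,\ z\in D\cap\rho\mathbf B, \tag{5}$$
because $k\in U+(\|k-z\|/\varepsilon)U$. Now let $x\in C\cap r\mathbf B$ with $e:=\mathrm d(Tx,Q)>0$. Note that $e\le r\|T\|$.

In case (i), choose $q\in Q$ with $\|Tx-q\|\le2e$, so that $\|q\|\le\rho:=3r\|T\|$. Since $Q\subseteq\mathcal T_Q(0)$, there is $x'\in C\cap T^{-1}\mathcal T_Q(0)$ with $\|x-x'\|\le2\gamma_re$. Put $t:=\|Tx'-q\|/\varepsilon$, where $\varepsilon$ corresponds to $Q$ and $\rho$.

In case (ii), choose $x'\in\mathcal T_C(0)\cap T^{-1}Q$ with $\|x-x'\|\le2\gamma_re$. Put $t:=\|x'-x\|/\varepsilon$, where $\varepsilon$ corresponds to $C$ and $r$.

In both cases $t\le ce$ with $c$ independent of $x$, and $x'/(1+t)\in S$ by (5) and convexity. Therefore $\mathrm d(x,S)\le\|x-x'\|+tr\le(2\gamma_r+cr)e$. □

The following proposition links the two definitions. It is the key to the converse results.

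**Proposition 3.2.** *A point $\bar z\in D$ is a (generalized) polyhedral point if and only if it is a sharp point and $D$ is locally (generalized) polyhedral at $\bar z$.*

*Proof.* Let $\bar z=0$ and $K:=\mathcal T_D(0)$. If $0$ is a (generalized) polyhedral point, then the local property follows from (4). Sharpness follows from Remark 3.1(i) and Proposition 3.1(ii).

Conversely, write $K$ as in (3) with $\|f_i\|\le1$, and fix $r>0$. Put $D_r:=D\cap r\mathbf B$ and choose $\delta>0$ with $K\cap\delta\mathbf B\subseteq D_r$. The gauge $p(k):=\inf\{t>0:k\in tD_r\}$ is sublinear on $K$, and
$$\|k\|/r\le p(k)\le\|k\|/\delta,\qquad D_r=\{k\in K:p(k)\le1\}.$$
For $I\subseteq\{1,\dots,m\}$ put $f_I:=\sum_{i\in I}f_i$ and
$$K_I:=K\cap\ker f_I=\{k\in K:f_i(k)=0\text{ for }i\in I\}.$$
Each $f_I$ is sharp on $D$. By Lemma 3.1(i) and homogeneity, there is $\gamma>0$ such that for all $I$ and $u\in K$ some $u'\in K_I$ satisfies
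$$p(u')\le p(u),\qquad\|u-u'\|\le\gamma|f_I(u)|. \tag{6}$$

We show by downward induction on $|I|$ that $p$ is Lipschitz on $K_I$ with constant $c_I:=\delta^{-1}(1+\gamma)^{m-|I|}$. Let $u,w\in K_I$ and $v:=w-u$. If $v\in K$, which is automatic when $|I|=m$, then $p(w)-p(u)\le p(v)\le\|v\|/\delta$.

Otherwise $s:=\max\{t:u+tv\in K\}$ belongs to $[1,\infty)$, and there is $i\notin I$ with $f_i(v)>0$ and $f_i(u+sv)=0$. Put $I':=I\cup\{i\}$. Then $u+sv\in K_{I'}$ and $|f_{I'}(u)|=sf_i(v)\le s\|v\|$. Choose $u'\in K_{I'}$ as in (6). Convexity and the induction hypothesis give
$$s\big(p(w)-p(u)\big)\le p(u+sv)-p(u)\le p(u+sv)-p(u')\le c_{I'}(1+\gamma)s\|v\|.$$
This completes the induction.

Thus $p$ is Lipschitz on $K$ with constant $c:=c_\emptyset$. The convex function $\hat p(z):=\inf_{k\in K}\{p(k)+c\|z-k\|\}$ agrees with $p$ on $K$ and satisfies $\hat p\le c\|\cdot\|$ on $Z$. Hence (4) holds with $U_r:=\{\hat p\le1\}$. □

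**Example 3.1.** (i) Every point of $\operatorname{qri}D$ is sharp, since a functional normal to $D$ at such a point is constant on $D$.

(ii) Let $D=G\cap U$, where $G$ is a (generalized) polyhedron and $U$ is convex. Every $z\in D\cap\operatorname{int}U$ is a (generalized) polyhedral point: absorb the ball and the inactive inequalities of $G$ into $U$. If $z\in\operatorname{ri}D$, we can take $G=\operatorname{aff}D$ and $U=\operatorname{co}(D\cup(z+\delta\mathbf B))$ with $\delta$ small. So relative interior points are generalized polyhedral, and they are polyhedral when $D$ is finite codimensional.

(iii) The set $D:=\{x\in\ell_2:\sum|x_n|\le1\}$ has empty relative interior, because its affine hull is not closed. Yet all its points are sharp. Let $f\ne0$ and $\mu:=\max_n|f(e_n)|$. As $f(e_n)\to0$, there is $\eta>0$ such that each $v=\pm e_n$ satisfies $f(v)=\mu$ or $f(v)\le\mu-\eta$. Write $x\in D$ as a countable convex combination of these vectors, and let $s$ be the total weight of those of the second kind. Moving this weight to a maximizer gives $\mathrm d(x,F)\le2s\le2(\mu-f(x))/\eta$.

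(iv) For $b\in\ell_2$ and $\varepsilon>0$, every point $\bar y$ of $\{y\in\ell_2:\|y-b\|_\infty\le\varepsilon\}$ is polyhedral. This follows from (ii), since $|\bar y_n-b_n|\le\varepsilon/2$ for all but finitely many $n$.

(v) The set $\{(y,t)\in\ell_2\times\mathbb R:t\ge0,\ y_n\le1+nt\text{ for all }n\}$ is locally polyhedral at every point. However, its points $(2e_n,1/n)$ have distance at least $1$ from the face $\{t=0\}$. The origin is therefore neither a sharp point nor a polyhedral point.

**Proposition 3.3.** *Let $K\subseteq Y$ be a closed convex cone. Suppose that for each linear subspace $X$ of $\ell_2$ and each $T\in\mathcal L(X,Y)$ there is $\gamma>0$ such that*
$$\mathrm d(x,T^{-1}K)\le\gamma\,\mathrm d(Tx,K)\quad\text{for each }x\in X. \tag{7}$$
*Then $K$ is polyhedral. If $Y$ is complete, it suffices to consider closed subspaces $X$.*

*Proof.* Suppose that $M:=\operatorname{lin}K$ has infinite codimension. Choose a separable closed subspace $Y_0$ in which $M_0:=M\cap Y_0$ has infinite codimension. The functionals in the unit ball of $Y_0^*$ that are nonpositive on $K\cap Y_0$ contain a weak$^*$ dense sequence $(g_n)$. Put $g:=\sum2^{-n}g_n$ and $Z:=\ker g\subseteq Y_0$. The bipolar theorem gives $K\cap Z=M_0$.

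Since $Z/M_0$ is infinite dimensional, there are $z_n\in Z$ and $h_n\in Z^*$ such that $h_n$ vanishes on $M_0$ and $h_n(z_j)=\delta_{nj}$. After rescaling, $\|z_n\|\le2^{-n}$. Let $X$ consist of those $a\in\ell_2$ for which $Ta:=\sum a_nz_n$ converges. Then $T$ is bounded, and $X=\ell_2$ if $Y$ is complete. If $Ta\in K$, then $Ta\in M_0$, so $a_n=h_n(Ta)=0$ for all $n$. Now (7) at $e_n$ gives $1\le\gamma2^{-n}$ for all $n$, a contradiction.

Thus $Y=M\oplus E$ with $\dim E<\infty$. Put $K_0:=K\cap E$, and let $f\in E^*$ be nonpositive on $K_0$. Apply (7) to the embedding of $\ker f\subseteq E$, equipped with a Euclidean norm. Since $\mathrm d(\cdot,K)\le\mathrm d(\cdot,K_0)$, Remark 3.1(ii) shows that $f$ is sharp on $K_0$. By Lemma 3.2, $K_0$ is polyhedral in $E$. Finally, $K$ is the preimage of $K_0$ under the continuous projection onto $E$ along $M$. □

The set in Example 3.1(iii) has only sharp points but no generalized polyhedral point. In a Banach space, a nonempty relative interior rules out this behavior.

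**Proposition 3.4.** *Let $Z$ be a Banach space and $\operatorname{ri}D\ne\emptyset$. If all points of $D$ are sharp, then all are generalized polyhedral.*

*Proof.* Working in $\operatorname{aff}D$, we may assume that $\operatorname{int}D\ne\emptyset$. By Proposition 3.2 it suffices to prove local polyhedrality. For $z\in D$ write
$$K_z:=\mathcal T_D(z),\qquad M_z:=\operatorname{lin}K_z,\qquad N_z:=N_D(z),\qquad F_z:=D\cap(z+M_z).$$

*Step 1: some $f_0\in N_z$ satisfies $K_z\cap\ker f_0=M_z$.* Otherwise we can choose inductively $k_n\in K_z$ and $f_n\in N_z$, $n\ge1$, with $f_j(k_n)=0$ for $j<n$ and $f_n(k_n)<0$. Put $G:=K_z\cap\bigcap_n\ker f_n$ and normalize so that $\mathrm d(k_n,G)=1$. Then rescale the functionals so that $\|f_n\|\le2^{-n}$ and $|f_n(k_j)|\le2^{-n}$ for $j\le n$. For $f:=\sum f_n\in N_z$ we have $K_z\cap\ker f=G$ and $|f(k_j)|\le2^{1-j}$. This contradicts Lemma 3.1(iii).

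*Step 2: $K_z$ is polyhedral.* By Lemma 3.1(iii), $\mathrm d(k,M_z)\le\gamma|f_0(k)|$ on $K_z$. Hence
$$W:=\{g\in M_z^\perp:f_0\pm g\in N_z\}=\{g\in M_z^\perp:|g|\le|f_0|\text{ on }K_z\}$$
is a neighborhood of $0$ in $M_z^\perp=(Z/M_z)^*$. It is convex, symmetric and weak$^*$ closed, and it is bounded because $K_z$ contains a ball. So $W$ is the dual unit ball of an equivalent norm on $Z/M_z$. By Lemma 3.2 its finite-dimensional sections are polytopes. Lemma 2.2(ii) gives $\dim Z/M_z<\infty$, and $K_z$ is polyhedral by Lemma 3.2.

*Step 3: if $F_z$ has an interior point in $z+M_z$, then $D$ is locally polyhedral at $z$.* The set of maximizers of $f_0$ over $D$ is $F_z$, so $\mathcal T_{F_z}(z)=M_z$ by Lemma 3.1(iii). By separation, $z$ itself is interior to $F_z$ in $z+M_z$. Each extreme ray of $K_z/M_z$ is exposed by some $f\in N_z$. Lemma 3.1(iii) shows that $(D-z)\cap\ker f\not\subseteq M_z$, so the ray is generated by the class of a point of $D-z$. Thus $K_z=M_z+\operatorname{cone}(D-z)$, and Lemma 2.4 applies.

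*Step 4.* Suppose that $D$ is not locally polyhedral at $z$. Then $F_z$ has empty interior in $z+M_z$. By Lemma 2.2(i), there are points $z'\in F_z$ arbitrarily close to $z$ with $\mathcal T_{F_z}(z')\ne M_z$. As $z'-z\in M_z$, we have $N_z\subseteq N_{z'}$, and so $M_{z'}\subseteq M_z$. Equality of these subspaces would give $M_z\subseteq K_{z'}\cap\ker f_0=\mathcal T_{F_z}(z')$. Therefore $\dim N_{z'}>\dim N_z$.

Moreover, $D$ is not locally polyhedral at $z'$. Otherwise $F_z-z'$ would coincide near $0$ with the polyhedral cone $K_{z'}\cap M_z$ of $M_z$. This cone contains $F_z-z'$, so it lies in no closed hyperplane of $M_z$, because $\mathcal T_{F_z}(z)=M_z$. It would thus have an interior point in $M_z$, and so would $F_z-z'$.

Iterating, we obtain a convergent sequence $(z_n)$ in $D$ such that the cones $N_{z_n}$ increase and $\dim N_{z_n}\to\infty$. The normal cone at the limit contains every $N_{z_n}$, contrary to Step 2. □

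## 4 Bounded Linear Regularity for the SFP

### 4.1 Bounded Linear Regularity for the Inclusion Problem

We first treat the case $C=X$. For $\bar y\in Q$, consider the inclusion
$$\bar y+Tx\in Q, \tag{8}$$
that is, the problem $(X,Q-\bar y,T)$.

**Theorem 4.1.** *A point $\bar y\in Q$ is polyhedral if and only if (8) is BLR for every normed linear space $X$ and every $T\in\mathcal L(X,Y)$. If $Y$ is a Banach (respectively, Hilbert) space, it suffices to consider Banach (respectively, Hilbert) spaces $X$.*

*Proof.* Let $\bar y=0$, $K:=\mathcal T_Q(0)$ and $M:=\operatorname{lin}K$. Suppose that $0$ is a polyhedral point, and write $K=\{y:g_i(y)\le0,\ i=1,\dots,m\}$. Since $g_i(Tx)\le\|g_i\|\,\mathrm d(Tx,K)$, Lemma 2.1 shows that $(X,K,T)$ is BLR. So is (8), by Proposition 3.1(i).

Conversely, suppose that (8) is always BLR. By Lemma 2.3 and Proposition 3.3, $K$ is polyhedral. For $k\in K$, apply Lemma 2.3 with $X=\mathbb R$ and $Tt=tk$. It shows that $tk\in Q$ for some $t>0$. Thus $K=\operatorname{cone}Q$.

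We claim that $D:=Q\cap M$ is a neighborhood of $0$ in $M$. For complete $Y$ this is part of Lemma 2.4. In general, let $p$ be the gauge of the absorbing set $D$ in $M$, and put $q(y):=\max\{p(y),p(-y)\}$. Let $X$ be $M$ with the norm $\|\cdot\|+q$, and let $T$ be the embedding. The solution set of (8) is then $D$.

If the claim fails, there are $y_n\in M$ with $\|y_n\|\to0$ and $q(y_n)\ge1$. With suitable signs, the points $x_n:=\pm2y_n/q(y_n)$ satisfy $p(x_n)=q(x_n)=2$. They are bounded in $X$, and $\mathrm d(Tx_n,Q)\le\|x_n\|\to0$. But $q(x_n-u)\ge p(x_n)-p(u)\ge1$ for all $u\in D$. This contradicts (2) and proves the claim.

By Lemma 2.4, $Q$ is locally polyhedral at $0$. By Remark 3.1(ii), $0$ is a sharp point. Proposition 3.2 completes the proof. When $Y$ is a Banach or Hilbert space, all spaces $X$ that were needed are of the same kind. □

### 4.2 Bounded Linear Regularity for the General Problem

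We call the elements of $\Lambda:=(TC-Q)^\ominus$ *multipliers*. For any $\bar x\in S$,
$$\Lambda=\{g\in Y^*:T^*g\in N_C(\bar x),\ -g\in N_Q(T\bar x)\}.$$
A multiplier $g$ is *strict* if for each $h\in\Lambda$ there is $\varepsilon>0$ with $g-\varepsilon h\in\Lambda$.

The next proof combines one step of facial reduction [6], a tool used for error bounds in [17, 20], with Robinson's convex combination argument [19]. Sharpness is what makes one step sufficient.

**Theorem 4.2.** *Let $\bar x\in S$ and suppose that*

(H1) *$T\bar x$ is a generalized polyhedral point of $Q$;*

(H2) *$\operatorname{par}Q$ has finite codimension in $\operatorname{par}Q+T(\operatorname{par}C)$.*

*Then strict multipliers exist. If $T^*g$ is sharp on $C$ for one strict multiplier $g$, then SFP (1) is BLR.*

*Proof.* Let $\bar x=0$, $K:=\mathcal T_Q(0)=\operatorname{cone}Q$ and $M:=\operatorname{lin}K$. Then $\Lambda=(TC-K)^\ominus\subseteq M^\perp$. Let $\pi:Y\to Y/M$ be the quotient map. By (H1) and (H2), the space $E:=\pi(\operatorname{par}Q+T(\operatorname{par}C))$ is finite dimensional.

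Each $h\in M^\perp$ induces a functional $\hat h\in E^*$, and every element of $E^*$ arises in this way by the Hahn–Banach theorem. Moreover, $h\in\Lambda$ if and only if $\hat h\in(\pi(TC-K))^\ominus$. Any $h$ for which $\hat h$ is in the relative interior of this finite-dimensional cone is a strict multiplier.

Now let $g$ be strict with $T^*g$ sharp on $C$, and put
$$F:=C\cap\ker T^*g,\qquad K':=K\cap\ker g,\qquad\Delta:=\pi\big(T(F\cap\mathbf B)-K'\big).$$
We claim that for some $\delta>0$,
$$\delta\mathbf B\cap\operatorname{span}\Delta\subseteq\Delta. \tag{9}$$
As $\Delta$ is a finite-dimensional convex set containing $0$, it suffices to show that each $\hat h\in\Delta^\ominus$ vanishes on $\Delta$. For such $h$ we have $T^*h\in N_F(0)$ and $-h\in N_{K'}(0)$. The functional $-g$ is sharp on $K$ by Remark 3.1(i). Applying Lemma 3.1(ii) to $C$ and to $K$, we obtain $h+sg\in\Lambda$ for large $s$. By strictness, $g-\varepsilon(h+sg)\in\Lambda$ for some $\varepsilon>0$. Since $g$ vanishes on $TF-K'$, it follows that $h\ge0$ there. This proves (9).

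Next we show that
$$\mathrm d(x_1,C\cap T^{-1}K)\le\frac{r+1}{\delta}\|Tx_1-k_1\|\quad\text{for all }x_1\in F\cap r\mathbf B,\ k_1\in K'. \tag{10}$$
Put $v:=\pi(Tx_1-k_1)\in\operatorname{span}\Delta$ and $t:=\|v\|/\delta$. By (9) there are $u\in F\cap\mathbf B$ and $k_2\in K'$ with $t\,\pi(Tu-k_2)=-v$. The point $x':=(x_1+tu)/(1+t)$ belongs to $C$, and
$$Tx'\in\frac{k_1+tk_2}{1+t}+M\subseteq K.$$
As $\|x_1-x'\|\le t(r+1)$, inequality (10) follows.

Finally, let $x\in C\cap r\mathbf B$, $k\in K$ and $e:=\|Tx-k\|$. Since $g(Tx)\le0\le g(k)$, both $|g(Tx)|$ and $|g(k)|$ are at most $\|g\|e$. By Lemmas 3.1(i) and 2.1 there are $x_1\in F\cap r\mathbf B$ and $k_1\in K'$ with $\|x-x_1\|\le ce$ and $\|k-k_1\|\le ce$, where $c$ is independent of $x$ and $k$. By (10),
$$\mathrm d(x,C\cap T^{-1}K)\le\Big(c+\frac{r+1}{\delta}\big(1+c+c\|T\|\big)\Big)e.$$
Taking the infimum over $k$ shows that $(C,K,T)$ is BLR. Proposition 3.1(i) gives the conclusion. □

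We can now state the main theorem.

**Theorem 4.3.** (i) *If some $\bar x\in S$ is a sharp point of $C$ and $T\bar x$ is a polyhedral point of $Q$, then SFP (1) is BLR.*

(ii) *If $\bar x\in C$ is not a sharp point, then there is $T\in\mathcal L(X,\mathbb R)$ such that $(C,\{T\bar x\},T)$ is not BLR.*

(iii) *If $\bar y\in Q$ is not a polyhedral point, then there are a normed linear space $X$, a closed hyperplane $C\subseteq X$ and $T\in\mathcal L(X,Y)$ such that $\bar y\in TC$ and $(C,Q,T)$ is not BLR. If $Y$ is a Banach or Hilbert space, then $X$ can be chosen of the same kind.*

*Proof.* (i) Condition (H1) holds, and (H2) holds because $\operatorname{par}Q$ has finite codimension in $Y$. For every multiplier $g$, the functional $T^*g\in N_C(\bar x)$ is sharp. Apply Theorem 4.2.

(ii) Take for $T$ an element of $N_C(\bar x)$ that is not sharp.

(iii) By Theorem 4.1, the inclusion (8) is not BLR for some $T_0\in\mathcal L(X_0,Y)$. Take $X:=X_0\times\mathbb R$, $C:=X_0\times\{1\}$ and $T(x,t):=T_0x+t\bar y$. □

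**Remark 4.1.** All of Theorem A follows. In (a), (d), (e) and (f), Example 3.1(i), (ii) and Proposition 3.2 provide a solution as in Theorem 4.3(i). In (b) and (c), there is $\bar x\in S$ with $T\bar x\in\operatorname{ri}Q$, and $T(\operatorname{par}C)\subseteq\operatorname{par}Q$. Every multiplier $g$ then vanishes on $\operatorname{par}Q$. So $T^*g$ is constant on $C$, and Theorem 4.2 applies.

**Corollary 4.1.** *SFP (1) is BLR in each of the following cases:*

(i) *$T(\operatorname{qri}C)$ contains a polyhedral point of $Q$;*

(ii) *$X=Y=\ell_2$, $C=\{x:\|x\|_1\le\tau\}$ and $Q=\{y:\|y-b\|_\infty\le\varepsilon\}$, where $\tau,\varepsilon>0$, $b\in\ell_2$, and $T$ is any bounded operator for which the problem is consistent.*

*Proof.* Combine Theorem 4.3(i) with Example 3.1. □

By (i), $\operatorname{ri}C$ can be replaced by $\operatorname{qri}C$ in (d) and (f). This admits, for example, the positive cone of $L_2[0,1]$.

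In (ii), suppose that $\tau$ is the least radius for which the problem is consistent. Then no condition of Theorem A holds. Conditions (a), (d), (e) and (f) fail because $\operatorname{aff}C$ is not closed. Since $\operatorname{int}Q\ne\emptyset$, condition (b) implies (c), and (c) would allow a solution to be shrunk, contrary to the minimality of $\tau$.

**Corollary 4.2.** *Fix $C\subseteq X$. Every consistent problem $(C,Q,T)$ in which $Q$ is a polyhedron is BLR if and only if all points of $C$ are sharp. If $X$ is a Banach space and $\operatorname{ri}C\ne\emptyset$, this holds if and only if all points of $C$ are generalized polyhedral.*

*Proof.* Use Theorem 4.3(i), (ii) and Propositions 3.2 and 3.4. □

Without (H2), the operator matters. The next result gives the exact condition at generalized polyhedral points. It extends the closed sum criterion for two subspaces [1] and the closed range form of Hoffman's lemma [4, Theorem 2.200].

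**Proposition 4.1.** *Let $X$ and $Y$ be Banach spaces. Suppose that $\bar x$ and $T\bar x$ are generalized polyhedral points of $C$ and $Q$, respectively. Then SFP (1) is BLR if and only if $T(\operatorname{par}C)+\operatorname{par}Q$ is closed.*

*Proof.* Let $\bar x=0$, $H:=\mathcal T_C(0)$, $K:=\mathcal T_Q(0)$ and $P:=H\times K$. The space $W:=\operatorname{par}C\times\operatorname{par}Q$ is a finite-dimensional extension of $\operatorname{lin}P$, so it is complete, and $P$ is a polyhedral cone in $W$. Define $\Phi(x,y):=Tx-y$ on $W$ and put $N:=\ker\Phi$.

If $\Phi W$ is closed, the open mapping theorem gives $c>0$ such that each $w\in P$ admits $w'\in N$ with $\|w-w'\|\le c\|\Phi w\|$. The point $w'$ violates the inequalities defining $P$ by at most a constant multiple of $\|\Phi w\|$. Lemma 2.1, applied in $N$, yields $\mathrm d(w,P\cap N)\le c'\|\Phi w\|$. Hence $(H,K,T)$ is BLR. So is $(C,Q,T)$, by both parts of Proposition 3.1.

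Conversely, let (1) be BLR. For $u\in H\cap T^{-1}K$ we have $(u,Tu)\in N$ and $\|y-Tu\|\le\|\Phi(x,y)\|+\|T\|\|x-u\|$. Lemma 2.3 therefore gives $\mathrm d(w,N)\le c\|\Phi w\|$ on $P$, and hence on $W_0:=\operatorname{lin}P+N$. The subspace $W_0$ is closed and of finite codimension in $W$, since it contains $\operatorname{lin}P$. Thus $\Phi W_0$ is isomorphic to the Banach space $W_0/N$, and its finite-dimensional extension $\Phi W$ is closed. □

### 4.3 Bounded Linear Regularity for All Operators in Hilbert Spaces

Condition (a) of Theorem A does not involve $T$ and is invariant under translations. In Hilbert spaces we can find the weakest condition of this kind. We exclude the trivial cases in which $C$ is a singleton or $Q=Y$, where (2) always holds. A closed set is *boundedly compact* if it meets each closed ball in a compact set.

**Theorem 4.4.** *Let $X$ and $Y$ be Hilbert spaces, let $C$ have more than one point, and let $Q\ne Y$. The following are equivalent.*

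(i) *For all $T\in\mathcal L(X,Y)$ and $b\in Y$, the problem $x\in C$, $Tx+b\in Q$ is BLR whenever it is consistent.*

(ii) *All points of $C$ are sharp, and at least one of the following holds:*

- (I) *$C$ is finite dimensional and all radial cones of $Q$ are closed;*
- (II) *$C$ is boundedly compact and $Q$ is locally polyhedral at every point;*
- (III) *all points of $Q$ are polyhedral.*

*Proof.* (ii)⇒(i). We may assume that $b=0$ and $0\in S$. Case (III) follows from Theorem 4.3(i).

In case (II), suppose that a bounded sequence $(x_n)$ in $C$ satisfies $\mathrm d(x_n,S)>n\,\mathrm d(Tx_n,Q)$. After passing to a subsequence, $x_n\to\bar x$, and necessarily $\bar x\in S$. The polyhedron $P:=T\bar x+\mathcal T_Q(T\bar x)$ contains $Q$ and coincides with it near $T\bar x$. By Theorem 4.3(i) there are $x_n'\in C\cap T^{-1}P$ with $\|x_n-x_n'\|\le c\,\mathrm d(Tx_n,Q)$. Then $x_n'\to\bar x$, so $x_n'\in S$ for large $n$, a contradiction.

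In case (I), put $E:=T(\operatorname{span}C)$ and $D:=Q\cap E$. By Lemma 2.5, $D$ is locally polyhedral in $E$. The preceding paragraph, applied to $T:\operatorname{span}C\to E$, gives (2) with $D$ in place of $Q$. It remains to bound $\mathrm d(y,D)$ by a multiple of $\mathrm d(y,Q)$ for $y\in E\cap r\mathbf B$.

For $p\in D$ let $K_p:=\operatorname{cone}(Q-p)$. This cone is closed and $K_p\cap E=\mathcal T_D(p)$. By compactness,
$$c(p):=\inf\{\mathrm d(u,K_p):u\in E,\ \|u\|=1,\ \langle u,\cdot\rangle\le0\text{ on }K_p\cap E\}\in(0,\infty].$$
If $p$ and $p'$ lie in an open segment contained in $Q$, then $\pm(p-p')\in K_p\cap K_{p'}$, and so $K_p=K_{p'}$. By local polyhedrality and compactness, $D\cap r\mathbf B$ is covered by finitely many relatively open convex subsets of $D$. Hence $c(p)\ge c_r>0$ on $D\cap r\mathbf B$. For $y\in E\cap r\mathbf B$, its projection $p$ onto $D$ lies in $r\mathbf B$, and
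$$\mathrm d(y,Q)\ge\mathrm d(y-p,K_p)\ge c_r\,\mathrm d(y,D).$$

(i)⇒(ii). We apply (i) to several continuous affine maps $A:X\to Y$, each time writing $S=C\cap A^{-1}Q$.

*Step 1: all points of $C$ are sharp.* As $Q\ne Y$, there are $\bar y\in Q$ and $v\in Y$ with $\bar y+tv\notin Q$ for all $t>0$. Given $\bar x\in C$ and $f\in N_C(\bar x)$, put $Ax:=\bar y+f(\bar x-x)v$. Then $S$ is the set of maximizers of $f$, and $\mathrm d(Ax,Q)\le\|v\|f(\bar x-x)$ on $C$. So $f$ is sharp.

*Step 2: all radial cones of $Q$ are closed.* Let $\bar y\in Q$ and $k\in\mathcal T_Q(\bar y)$. Choose $\bar x,x_1\in C$ and $f\in X^*$ with $f(x_1-\bar x)=1$, and put $Ax:=\bar y+f(x-\bar x)k$. By Lemma 2.3, $x_1-\bar x\in\mathcal T_S(\bar x)$. Hence $f(x-\bar x)>0$ for some $x\in S$, which gives $k\in\operatorname{cone}(Q-\bar y)$. In particular, (I) holds if $\dim C<\infty$.

*Step 3: if $\dim C=\infty$, then $Q$ is locally polyhedral at every point.* Choose a bounded affinely independent sequence $(x_n)_{n\ge1}$ in $C$, and put $\bar x:=\sum2^{-n}x_n$. Then $\pm(x_n-\bar x)\in\mathcal T_C(\bar x)$ for all $n$, so $\mathcal T_C(\bar x)$ contains a subspace isometric to $\ell_2$. Let $L$ be a closed subspace of it, with orthogonal projection $P_L$.

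Let $\bar y\in Q$, $K:=\mathcal T_Q(\bar y)$ and $T_0\in\mathcal L(L,Y)$. Apply Lemma 2.3 to $Ax:=\bar y+T_0P_L(x-\bar x)$. Since $P_L\mathcal T_S(\bar x)\subseteq T_0^{-1}K$, we obtain
$$\mathrm d(h,T_0^{-1}K)\le\mathrm d(h,\mathcal T_S(\bar x))\le\gamma\,\mathrm d(T_0h,K)\quad\text{for each }h\in L.$$
By Proposition 3.3, $K$ is polyhedral. Step 2 and Lemma 2.4 give local polyhedrality at $\bar y$. Thus (II) holds if $C$ is infinite dimensional and boundedly compact.

*Step 4: if $C$ is not boundedly compact, then (III) holds.* By Step 3 and Proposition 3.2, it suffices to show that all points of $Q$ are sharp. Suppose that a unit functional $g$ attains its maximum over $Q$ but is not sharp. Let $\Pi$ be the corresponding supporting hyperplane and $G:=Q\cap\Pi$. There is a bounded sequence $(y_n)$ in $Q\setminus G$ such that $t_n:=\mathrm d(y_n,\Pi)$ satisfies
$$\mathrm d(y_n,G)/t_n\to\infty. \tag{11}$$
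In particular $t_n\to0$, and we may assume that $y_n$ converges weakly to some $\bar y\in G$. Let $y_n'$ be the projection of $y_n$ onto $\Pi$. Then $v_n:=y_n'-\bar y$ is a weakly null sequence in $\ker g$.

As $C$ is not boundedly compact, there are $x_n,\bar x\in C$ and $\varepsilon>0$ such that $u_n:=x_n-\bar x$ is weakly null and $\|u_n\|^2\ge2\varepsilon$. Passing to a common subsequence, we arrange that $|\langle u_i,u_j\rangle|$ and $|\langle v_i,v_j\rangle|$ are at most $\varepsilon2^{-i-j}$ for $i\ne j$. For all finite sums we then have
$$\Big\|\sum a_nu_n\Big\|^2\ge\varepsilon\sum a_n^2,\qquad\Big\|\sum a_nv_n\Big\|^2\le\big(\varepsilon+\sup\nolimits_n\|v_n\|^2\big)\sum a_n^2.$$
Hence there is $T\in\mathcal L(X,\ker g)$ with $Tu_n=v_n$ for all $n$.

Put $Ax:=\bar y+T(x-\bar x)$. Then $\bar x\in S$, $AS\subseteq G$, and $\mathrm d(Ax_n,Q)\le\|y_n'-y_n\|=t_n$. By (i) there is $\gamma>0$ such that
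$$\mathrm d(y_n,G)\le t_n+\mathrm d(Ax_n,G)\le t_n+\|T\|\,\mathrm d(x_n,S)\le(1+\gamma\|T\|)t_n.$$
This contradicts (11). □

**Remark 4.2.** None of the three families can be omitted. A segment $C$ and $Q=\{0\}\subseteq\ell_2$ satisfy only (I). The set $C=\ell_2$ and a half-space $Q$ satisfy only (III). For (II), take the compact set $C=\{x\in\ell_2:\sum n|x_n|\le1\}$, whose points are sharp by the argument of Example 3.1(iii). Together with the set $Q$ of Example 3.1(v), it satisfies only (II).

## 5 Conclusions

The six sufficient conditions of [21, Theorem 4.3] are special cases of Theorem 4.2, which under (H1) and (H2) asks only that one linear functional be sharp on $C$. As a consequence, an SFP in normed linear spaces is BLR whenever $T$ maps a sharp point of $C$ to a polyhedral point of $Q$. Each of these classes consists exactly of the points that guarantee regularity for all operators against all members of the other class. In Hilbert spaces, Theorem 4.4 describes all pairs of sets that are regular for every consistent choice of a continuous affine map. Its proof uses Hilbert space structure to construct operators, and we leave the corresponding classification in general Banach spaces open.

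## References

[1] H. H. Bauschke, J. M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal. 1 (1993) 185-212.

[2] H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999) 135-160.

[3] E. Bishop, R. R. Phelps, The support functionals of a convex set, Proc. Sympos. Pure Math. 7 (1963) 27-35.

[4] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[5] J. M. Borwein, A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, Math. Program. 57 (1992) 15-48.

[6] J. M. Borwein, H. Wolkowicz, Facial reduction for a cone-convex programming problem, J. Austral. Math. Soc. Ser. A 30 (1981) 369-380.

[7] J. V. Burke, S. Deng, Weak sharp minima revisited. Part I: Basic theory, Control Cybernet. 31 (2002) 439-469.

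[8] J. V. Burke, S. Deng, Weak sharp minima revisited. Part II: Application to linear regularity and error bounds, Math. Program. 104 (2005) 235-261.

[9] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441-453.

[10] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020) 605-636.

[11] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[12] C. A. De Bernardi, H. del Río, T. Russo, J. Somaglia, Polyhedral normed spaces: the structural theorem and locally finite tilings, arXiv:2609.29279 (2026).

[13] V. P. Fonf, L. Veselý, Infinite-dimensional polyhedrality, Canad. J. Math. 56 (2004) 472-494.

[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263-265.

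[15] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79-107.

[16] J. Lindenstrauss, Notes on Klee's paper "Polyhedral sections of convex bodies", Israel J. Math. 4 (1966) 235-242.

[17] S. B. Lindstrom, B. F. Lourenço, T. K. Pong, Error bounds, facial residual functions and applications to the exponential cone, Math. Program. 200 (2023) 229-278.

[18] K. F. Ng, W. H. Yang, Regularities and their relations to error bounds, Math. Program. 99 (2004) 521-538.

[19] S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271-273.

[20] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228-1248.

[21] J. Wang, T. Gao, C. Li, X. Q. Yang, Relative regularity conditions and linear regularity properties for split feasibility problems in normed linear spaces, J. Math. Anal. Appl., article 127982, doi:10.1016/j.jmaa.2023.127982.

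[22] J. Wang, Y. Hu, C. Li, J. C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, Inverse Probl. 33 (2017) 055017.

[23] X. Wang, B. F. Lourenço, T. K. Pong, Error bounds for perspective cones of a class of nonnegative Legendre functions, arXiv:2509.26289 (2025).
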